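\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Distributed Spectrum Bandit Optimization\\ without Collision Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a wireless network whose links choose their radio channels themselves. Interference is given by an arbitrary conflict graph, and the quality of every (link, channel) pair follows an arbitrary sequence fixed in advance. The links share a random seed but have no control channel. Each link observes only its own throughput, and cannot tell a collision from a fade. We prove that the links can nevertheless approach the best static allocation with expected regret $T^{1/2+o(1)}$ over $T$ slots, on every fixed network. The minimax exponent is therefore $1/2$, as it is for a central controller. Earlier adversarial results without collision information require that all links interfere with one another and that all links see the same channel qualities. Our policy combines a protocol that silences links holding outdated information with a bet, placed at a random scale, whose expected winnings pay for the coordination.
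\end{abstract}

\section{Introduction}

A radio that can hop between many frequency bands has to find a band on which its own signal propagates well, and it has to stay off the bands used by nearby radios. Lelarge, Proutiere and Talebi \cite{LPT} cast this task as a combinatorial bandit problem with $n$ links, $c$ channels, a conflict graph, and one reward sequence per (link, channel) pair. For arbitrary reward sequences they obtain regret of order $\sqrt T$. Their policy is run by a controller that hears from the whole network and instructs every link in every slot, and they close by asking for distributed implementations.

In this paper, we determine the exponent of the regret when the controller is removed. We keep the adversarial model of \cite{LPT} in full, and we let each link observe only its own throughput. Links can then communicate only by colliding on purpose, and a link can notice a collision only when it would otherwise have succeeded. This creates two obstacles. First, a link whose channels are all faded receives no information. It cannot be told to leave a channel, and it cannot relay, so the adversary decides when the network is connected. Second, information is expensive. A link that succeeds once every $1/\varepsilon$ slots needs about $1/\varepsilon$ collisions to receive one bit, and each of them may cost the sender a packet. With $m$ updates one expects to lose $m/\varepsilon$ by signalling and $T/m$ by reacting late, while switching the weak link off costs $\varepsilon T$. For $\varepsilon=T^{-1/3}$, this heuristic predicts regret $T^{2/3}$ already for two links. We show that the prediction is wrong. Our contributions are as follows.
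\begin{itemize}
\item We give a distributed policy, \textsc{LeaseBand}, with expected regret $T^{1/2+o(1)}$ on every fixed conflict graph and for all link-dependent reward sequences (Theorem \ref{th:main}). The exponent is optimal.
\item We build a coordination protocol with a parameter $h$. Up to logarithms and factors depending on the network, it costs $1/h$ per slot and $h$ per change of plan, however long the fades last. Apart from one minor cause, its plan changes only when a time-varying benchmark gains on the current plan.
\item We show that this gain can be collected. The protocol run at a finer scale earns what the benchmark of the coarser scale gains. When the scale is drawn at random, these earnings cancel the costs of coordination in a telescoping sum.
\end{itemize}

{\bf Related work.} The centralized problem is treated in \cite{LPT,ABL,CTPL}. Its distributed version on a complete graph is known as the multi-player bandit problem. For stochastic rewards, link-dependent means are studied in \cite{BL,BKMP}, and the absence of collision information in \cite{LM,SXSY,HCT}. The adversarial results closest to ours assume a complete graph and rewards that do not depend on the link. With collision information, Alatur, Levy and Krause \cite{ALK} obtain regret of order $T^{2/3}$, and Bubeck, Li, Peres and Sellke \cite{BLPS} obtain $\tilde O(\sqrt T)$ for two links. Without it, \cite{BLPS} obtains $\tilde O(T^{1-1/(2n)})$, and Shi and Shen \cite{SS} give bounds that depend on the length of the fades. Recently Gan \cite{Gan} reached $\tilde O(n^{3/2}\sqrt{cT})$ with neither collision information nor shared randomness. In that special case his theorem is stronger than ours. The two obstacles above do not arise there, because a channel that works for one link works for all. For link-dependent adversarial rewards without collision information we know of no published sublinear bound, even on complete graphs.

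We use several known ideas. Signalling through collisions comes from \cite{BP}, and its one-sided nature in the absence of sensing is exploited in \cite{SXSY,SS}. Leases \cite{GC} and logical and vector clocks \cite{Lam,Mat} are standard in distributed computing. Our two learners are variants of log-barrier regularization \cite{FLLST,WL} and of fixed share \cite{HW}. Comparing a learner with benchmarks that pay for switching follows \cite{BB}. The principle that bets at many scales profit from a path whose variation is not diffusive appears in game-theoretic probability \cite{Vov,TKT}.

\section{Models and Objectives}

\subsection{Network and interference model}

The links are the vertices $[n]=\{1,\dots,n\}$ of a conflict graph $G$, and we write $i\sim i'$ for adjacent links. An \emph{allocation} is a map $M:[n]\to\{0,1,\dots,c\}$ that never gives the same nonzero value to adjacent links. The value $0$ means that the link is silent. Let $\Mcal$ be the set of allocations, and $N=|\Mcal|\le(c+1)^n$.

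\subsection{Fading and feedback}

Before the first slot, an adversary fixes rewards $r_{ij}(t)\in[0,1]$ for $i\in[n]$, $j\in[c]$ and $t\in[T]$. We put $r_{i0}(t)=0$ and $r_{iM}(t)=r_{iM(i)}(t)$. In slot $t$, link $i$ selects $j_i(t)\in\{0,\dots,c\}$ and receives
$$
y_i(t)=r_{ij_i(t)}(t)\,\one\{j_{i'}(t)\ne j_i(t)\text{ for all }i'\sim i\}.
$$
It observes $y_i(t)$ and nothing else.

\subsection{Distributed policies and objectives}

Each link knows $G$, $c$, $T$, its own index and the slot number. Under a \emph{distributed policy} $\pi$, its choice depends on its own past observations, on private randomness, and on a random string shared by all links. The string is independent of the rewards, and draws made from it are called \emph{public}. As in \cite{LPT}, the regret is
$$
R^\pi(T)=\OPT-\EE\sum_{t,i}y_i(t),\qquad \OPT=\max_{M\in\Mcal}\sum_{t,i}r_{iM}(t).
$$

Silence is allowed in \cite{LPT}, and here it is indispensable. Take two adjacent links that must transmit on one of two channels, and give link 2 zero rewards. Its behaviour does not depend on the rewards of link 1, and it uses some channel at least $T/2$ times on average. If link 1 has reward $1$ on that channel and $0$ on the other, the regret is at least $T/2$.

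\section{Minimax Regret}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. For every conflict graph on $n$ links, every $c\ge1$ and every $T\ge3$, there is a distributed policy $\pi$ such that, for all rewards,
$$
R^\pi(T)\le\sqrt T\,\exp\Big(C\sqrt{\big(n^2\log(c+1)+\log\log T\big)\log T}\Big).
$$
\end{theorem}

If $c\ge2$ or $G$ has an edge, the problem contains a two-armed bandit, so even a central controller has worst-case regret $\Omega(\sqrt T)$ \cite{ACFS}. The distributed minimax regret is thus $T^{1/2+o(1)}$ on every such network. The rest of the paper proves Theorem \ref{th:main}, with the following conventions.

\paragraph{Binary rewards.} Let link $i$ draw private uniform variables $\xi_i(t)\in[0,1]$ and replace its observation by $\one\{\xi_i(t)<y_i(t)\}$. Given these variables, the network faces the rewards $\one\{\xi_i(t)<r_{ij}(t)\}$. The expected throughput is unchanged and the expected optimum can only increase. We may therefore assume $r_{ij}(t)\in\{0,1\}$. A \emph{success} is an observation $y_i(t)=1$. Slot $t$ is \emph{live} for link $i$ if $r_{ij}(t)=1$ for some $j$.

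\paragraph{Constants and scales.} Let $Q=(c+1)^{n^2}\log T$. We write $X\lesssim Y$ if $X\le Q^{C'}Y$ for an absolute constant $C'$. Let $C_0$ be a large absolute constant, fixed after all these exponents. If $\log T\le C_0^2\log Q$, then $\sqrt{\log T\log Q}\ge\max(C_0^{-1}\log T,\log n)$ and the theorem follows from $R^\pi(T)\le nT$. Otherwise set
$$
\Lambda=\big\lceil e^{\sqrt{\log T\log Q}}\big\rceil\ge Q^{C_0},\qquad B_k=\Lambda^{k+2},
$$
and let $L$ be the largest integer with $B_L\le\sqrt T$. Then $L\ge1$, and each factor hidden in $\lesssim$ is at most $\Lambda/2$. Finally, $\EE_t$ and $\PP_t$ condition on everything before slot $t$. The public draws made in a slot are independent of each other and of the past.

\section{Coordination without Collision Information}\label{sec:coord}

This section describes a protocol \textsc{Coord}$(h)$, of which our policy runs up to two copies. Its parameter is an integer $h\in[\Lambda,\sqrt T/\Lambda]$, and we put
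$$
B=\Lambda h,\qquad H=50n^4B,\qquad \theta=(20n^3)^nH .
$$
Thus $H,\theta\lesssim B$. The protocol owns each slot with probability $1/2$, according to a public coin, and it transmits only in the slots it owns. An owned slot is publicly declared a \emph{signalling slot} with probability $1/h$, and a \emph{play slot} otherwise. Time is always counted over all slots.

The protocol monitors a stream of gains, specified in Section \ref{sec:alg}. Let $\Omega=\{0\}\cup(\Mcal\times\{-1,1\})$ be the set of \emph{tilts}. At the end of slot $t$, link $i$ knows a gain $g_{i\omega}(t)\in\{0,1,2\}$ for every $\omega\in\Omega$. These gains vanish unless $t$ is live for $i$. The symbol $\bot$ stands for silence, and $g_{i\bot}(t)=0$. A \emph{pattern} is a vector $\beta\in(\Omega\cup\{\bot\})^n$ such that $\beta_i=\beta_{i'}$ whenever $i\sim i'$ and neither entry is $\bot$. Let $\Bcal$ be the set of patterns, and $P=|\Bcal|\le(2N+2)^n\lesssim1$.

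\subsection{Reading the neighbours}

Each link holds a \emph{record} of $b\lesssim1$ bits and remembers its past records. A record may change faster than a weak neighbour can read it, so we transmit the records held at dyadic times.

Let $\ell=\lfloor\log_2T\rfloor+1$. A signalling slot $t$ carries a uniform public tag
$$
(i,j,i',m,x,v)\in[n]\times[c]\times[n]\times\{0,\dots,\ell-1\}\times[b]\times\{0,1\}.
$$
Link $i$ transmits on channel $j$. Link $i'$ also transmits on $j$ if $i'\sim i$ and bit $x$ of the record it held in slot $2^m\lfloor t/2^m\rfloor$ differs from $v$ (the record in slot $0$ is all zeros). All other links are silent. If $i'\sim i$, a success of $i$ proves that this bit equals $v$.

Each link divides time into consecutive \emph{cycles}. A cycle ends as soon as there is a slot $u$ in the cycle for which the link knows the complete records that all its neighbours held in slot $u$. We call these records the \emph{snapshot} of the cycle, and $u$ its \emph{date}. A link changes its record only between cycles. The cycles of an isolated link last one slot, and the last cycle of every link is cut off at $T$.

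\begin{lemma}\label{lem:cycle}
Let $a=\ell\lceil60n^2c\ell bh\log T\rceil$. With probability at least $1-T^{-10}$, every cycle of every link contains at most $a$ slots that are live for that link, and at most $3a/h$ of these are signalling slots.
\end{lemma}

\bp
Fix $(i,i',m,x,v)$. A live slot of $i$ is a signalling slot with these tag entries and with $r_{ij}(t)=1$ with probability at least $1/(4hn^2c\ell b)$. So a given run of $a/\ell$ consecutive live slots contains no such slot with probability at most $T^{-15}$. There are at most $T^2$ choices of entries and runs. Suppose that none of them fails.

Consider a cycle starting in slot $s$. The interval $[s,T]$ is covered by at most $\ell$ intervals $[u,u+2^m)$ with $u\ge s$, $2^m\mid u$ and $m<\ell$: start from $u=s$ and always take the largest admissible $m$. The cycle has ended by the time it has had $a/\ell$ live slots in one of these intervals. This gives the first claim.

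Among at most $a$ consecutive live slots, the number of signalling slots is binomial with mean at most $a/(2h)$. By Chernoff's bound it exceeds $3a/h$ with probability at most $2^{-3a/h}\le T^{-15}$. A union bound finishes the proof.
\ep

We call this the \emph{good event}. Since $a\lesssim h$, we have $6nca\le B$. All random quantities below are bounded by $T^9$, so an inequality proved on the good event holds in expectation up to an additive constant. We absorb these constants without further mention.

\subsection{Versions and sessions}

Links cannot wait for the whole network to agree on a new plan. Instead, we keep one learner for every set $A\subseteq[n]$, and each link follows the learner of the set of links it has heard from.

The record of link $i$ contains a \emph{version} $(\nu,A)$, made of an \emph{epoch} $\nu\ge1$ and a \emph{label} $A\ni i$. The initial version is $(1,\{i\})$. We write $(\nu,A)\preceq(\nu',A')$ if $\nu<\nu'$, or if $\nu=\nu'$ and $A\subseteq A'$. The \emph{session} $S=(\nu,A)$ is the set of pairs $(i,t)$ such that $i$ holds this version in slot $t$. We consider only nonempty sessions. A session is a union of cycles.

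The \emph{totals} of $i$ in $S$ are the sums of its gains $g_{i\omega}$ over its slots in $S$ (Section \ref{sec:learn} adds $N$ more sums). Each session has a \emph{state}, an integer vector that determines a distribution $q_S$ on $\Bcal$. A \emph{learner} is a rule that maps the state of a session and the totals of all links in it to a new state. For a set $X\subseteq S$ and a pattern $\beta$, define
$$
\gamma_i(t)=\sum_{\beta'\in\Bcal}q_S(\beta')g_{i\beta'_i}(t)\quad\text{for }(i,t)\in S,\qquad
\rho_\beta(X)=\sum_{(i,t)\in X}\big(g_{i\beta_i}(t)-\gamma_i(t)\big).
$$
So $\rho_\beta(X)$ is the advantage of $\beta$ over $q_S$ on $X$.

Besides the version $(\nu,A)$, a record contains two items.
\begin{itemize}
\item The \emph{signature} for epoch $\nu$ of each link in $A$. A link creates its signature once, on entering the epoch. For every label $A'$, the signature gives the epoch and state of the link's latest session with label $A'$, if there is one, and the link's totals in that session.
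\item A \emph{ledger}. For each link $i'$, it gives a number $m_{i'}$ and the sums of the gains of $i'$ over the first $m_{i'}$ cycles of $i'$ in the session. The ledger thus describes a set of cycles, and $\rho_\beta$ of this set can be computed from it.
\end{itemize}
States and totals will have $O(P)$ integer entries of absolute value at most $T^4$, so $b=O(n2^nP\log T)\lesssim1$ bits suffice. Algorithm \ref{alg:cycle} updates the record.

\begin{algorithm}[ht]
\caption{End of a cycle of link $i$ in session $S=(\nu,A)$}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE Add the cycle to the ledger. Merge in the ledgers of the snapshot records with version $S$, keeping for each link the entry with the most cycles.
\STATE Raise a \emph{ledger alarm} if, for some $\beta$, the value $\rho_\beta$ of the ledger exceeds by at least $H$ its value at the end of an earlier cycle of $i$ in $S$. The link may also raise a \emph{private alarm} (Section \ref{sec:learn}).
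\STATE Let $\nu'$ be the maximum of $\nu+\one\{\text{an alarm was raised}\}$ and the epochs in the snapshot.
\STATE If $\nu'>\nu$, discard all signatures and create the signature of $i$ for epoch $\nu'$.
\STATE Copy all signatures for epoch $\nu'$ from the snapshot. Let $A'$ be the set of links whose signatures are now held.
\STATE If $(\nu',A')\ne(\nu,A)$, adopt this version and empty the ledger. Find the latest session with label $A'$ that is reported in the signatures. Apply the learner to its state and totals, using zero totals for the links that do not report it. The result is the new state. If no such session is reported, the state is $0$.
\end{algorithmic}
\end{algorithm}

The version of a link never decreases, and after a cycle it dominates every version in the snapshot. Links with the same version hold the same signatures, so they compute the same state.

When some link holds $(\nu,A)$, all links of $A$ have already signed epoch $\nu$. Only links of $A$ take part in sessions with label $A$. Hence every session with label $A$ and a smaller epoch is over, and the latest one is reported by all its participants. We have shown:
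\begin{equation}\label{eq:seq}
\parbox{0.85\linewidth}{\emph{The sessions with a given label occupy disjoint time intervals. The state of each is the learner's update from the state and the exact totals of the previous one.}}
\end{equation}
Let $\kappa$ be the largest epoch held during the $T$ slots. Each link holds at most $n$ versions per epoch, so there are at most $n^2\kappa$ (link, version) pairs, and at most as many sessions.

\subsection{Leases}

A link in a fade may keep an obsolete version for a long time and collide with its neighbours. We let it transmit less and less often unless it can verify that its neighbours have not changed version. A link that does change version blocks this verification by jamming. Both links use the same public coin, so the jamming can die out just as quickly as the transmissions it has to block.

Let $\phi(x)=\min(1,h/x)$, with $\phi(0)=1$. Let $s_i(t)$ be the first slot in which $i$ held its current version. For each neighbour $i'$, link $i$ keeps a \emph{lease date} $\sigma_{ii'}$, initially $0$. After a cycle with date $u$, it replaces each $\sigma_{ii'}$ by $\max(\sigma_{ii'},u)$. At the start of slot $t$, put
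$$
\sigma_i(t)=\min_{i'\sim i}\sigma_{ii'},\qquad \phi_i(t)=\phi(t-\sigma_i(t)),
$$
with $\sigma_i(t)=t$ for an isolated link.

In every slot each link has a \emph{planned channel} in $\{0,\dots,c\}$, specified in Section \ref{sec:alg}. A play slot carries a uniform public tag $(i',j)\in[n]\times[c]$ and a public uniform variable $U\in[0,1]$. It proceeds as follows.
\begin{itemize}
\item If $U\le\phi(t-s_{i'}(t))$, link $i'$ \emph{jams}: it transmits on channel $j$.
\item Each link $i$ that does not jam uses its planned channel if $U\le\phi_i(t)$, and is silent otherwise.
\item Each link $i\sim i'$ that has a success on channel $j$ sets $\sigma_{ii'}=t$.
\end{itemize}

We assume that there is an event $\Ccal_t$ on which adjacent links with the same version never plan the same nonzero channel. Given the past, $\Ccal_t$ and the plans must be independent of the type of the slot, its tag and $U$. Let $\mu_i(t)$ be the $\PP_t$-probability that $\Ccal_t$ holds and the planned channel of $i$ has reward $1$. Define
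$$
\tau(t)=t-\max_is_i(t),\qquad \psi(t)=\phi(\tau(t)),\qquad d_i(t)=\frac1h+\psi(t)+\mu_i(t)\one\{\phi_i(t)<1\}.
$$

\begin{lemma}\label{lem:lease}
(i) If $U>\psi(t)$, no link jams, and any two adjacent links $i,i'$ with $U\le\min(\phi_i(t),\phi_{i'}(t))$ hold the same version.

(ii) With $\PP_t$-probability at least $\frac12\mu_i(t)-d_i(t)$, slot $t$ is a play slot in which $i$ has a success.

(iii) $\EE\sum_{t,i}d_i(t)\lesssim T/h+h\,\EE\kappa$.
\end{lemma}

\bp
We first check an invariant: whenever $\sigma_{ii'}\ge1$, the version of $i$ dominates the version that $i'$ held in slot $\sigma_{ii'}$. The end of a cycle preserves it. Suppose that a play slot $t$ moves $\sigma_{ii'}$ from $\sigma$ to $t$. If $s_{i'}(t)>\sigma$, then
$$
U\le\phi_i(t)\le\phi(t-\sigma)\le\phi(t-s_{i'}(t)),
$$
so $i'$ jams and $i$ has no success. Hence $s_{i'}(t)\le\sigma$. Link $i'$ then holds the same version in slots $\sigma$ and $t$, and the invariant is preserved.

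(i) No link jams, since $\phi(t-s_{i'}(t))\le\psi(t)$. If $\phi_i(t)>\psi(t)$, then $\sigma_i(t)>\max_{i'}s_{i'}(t)$. By the invariant, the version of $i$ dominates the current versions of its neighbours. Two adjacent links with this property have equal versions.

(ii) By (i), the probability is at least $\frac12(1-\frac1h)(\phi_i(t)-\psi(t))_+\,\mu_i(t)\ge\frac12\mu_i(t)-d_i(t)$.

(iii) Cut time into at most $n^2\kappa$ stretches on which no version changes. On each stretch $\tau$ takes the values $0,1,2,\dots$, so $\psi$ sums to at most $1+h(1+\log T)$.

Call slot $t$ \emph{settled} for $i$ if $t-\sigma_i(t)\le\tau(t)/2$. Consider the part of a stretch where $2^m\le\tau<2^{m+1}$. Once $i$ has finished a cycle that started in this part, $t-\sigma_i(t)\le\tau(t)-2^m\le\tau(t)/2$. The unsettled slots of the part therefore lie in at most two cycles. On the good event, $i$ has at most $n^2\kappa(2a\ell+1)\lesssim h\kappa$ slots that are live and unsettled. Note that $\mu_i(t)=0$ if $t$ is not live for $i$.

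Now let $t$ be settled with $\phi_i(t)<1$. Then $\psi(t)\le\phi_i(t)/2$. Let $i'$ attain the minimum in $\sigma_i(t)$. By (i), $\sigma_{ii'}$ is set to $t$ if all of the following occur: $t$ is a play slot; $\phi_i(t)/2<U\le\phi_i(t)$; $\Ccal_t$ holds and the planned channel of $i$ has reward $1$; the tag consists of $i'$ and that channel. This has probability at least $\phi_i(t)\mu_i(t)/(8nc)$, and it increases $\sigma_{ii'}$ by $h/\phi_i(t)$. The conditional expected increase of $\sum_{i'\sim i}\sigma_{ii'}$ is thus at least $h\mu_i(t)/(8nc)$. This sum never decreases and is at most $nT$. Hence
$$
\EE\sum_t\mu_i(t)\one\{t\text{ is settled for }i,\ \phi_i(t)<1\}\le 8n^2c\,T/h .
$$
Adding these bounds proves (iii).
\ep

\subsection{Alarms}

The next two lemmas show that alarms are raised neither too late nor too often. The first is not immediate, because no link need ever have an up-to-date view of its session.

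\begin{lemma}\label{lem:detect}
On the good event, $\rho_\beta(S\cap([n]\times I))\le\theta$ for every session $S$, time interval $I$ and pattern $\beta$.
\end{lemma}

For $x>0$, let $V(x)$ be the best total gain of a sequence of patterns that pays $x$ per change:
$$
V(x)=\max_{\beta(1),\dots,\beta(T)\in\Bcal}\Big[\sum_{t,i}g_{i\beta_i(t)}(t)-x\,\#\{t<T:\beta(t+1)\ne\beta(t)\}\Big].
$$
This quantity depends on the gains only. Let $\Gamma=\sum_{t,i}\gamma_i(t)$ be the total gain of the protocol, and let $\kappa_0$ be the number of private alarms.

\begin{lemma}\label{lem:count}
On the good event, $\frac12H\kappa\le V(B)-\Gamma+H(1+\kappa_0)$.
\end{lemma}

The proofs are in Appendices \ref{app:detect} and \ref{app:count}.

\section{Adversarial Bandit Problem: \textsc{LeaseBand} Algorithm}\label{sec:alg}

\textsc{LeaseBand} (Algorithm \ref{alg:main}) always runs a \emph{learning copy} of the protocol at the coarsest scale. That copy solves the bandit problem, but it pays for every epoch. The policy may also run a \emph{betting copy} at a finer scale, which profits from the fluctuations that create these epochs. Below, $K=Q^{C_1}\le\Lambda/2$, where $C_1$ is an absolute constant large enough for Propositions \ref{prop:learn} and \ref{prop:bet}. Those propositions do not depend on the law of the level.

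\begin{algorithm}[ht]
\caption{\textsc{LeaseBand}}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Initialization:} Publicly draw a level $k\in\{0,\dots,L-1\}$ with probability $\lambda_k=(K/\Lambda)^{L-k}$, and no level with the remaining probability.
\STATE Start the learning copy \textsc{Coord}$(B_L/\Lambda)$. If level $k$ was drawn, start the betting copy \textsc{Coord}$(B_k/\Lambda)$.
\FOR{$t=1,\dots,T$}
\STATE Toss a public fair coin. On heads, the learning copy owns the slot.
\STATE On tails, the betting copy owns the slot. If there is no betting copy, every link uses the planned channel of Section \ref{sec:bet} for the pattern $(0,\dots,0)$.
\STATE Each link computes its gains (\ref{eq:gain}) and passes them to both copies.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To \emph{sample publicly} from a distribution on a finite ordered set means to apply its quantile function to a public uniform variable. Links that hold the same distribution obtain the same sample.

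\subsection{The learning copy}\label{sec:learn}

In this subsection $h,H,\theta,\kappa,\phi_i,\psi$ and $d_i$ refer to the learning copy, for which $B=B_L$. We write $\Ecal=\EE\sum_{t,i}d_i(t)$.

\paragraph{Plans.} Every session has $q_S=\delta_{(0,\dots,0)}$. Its state $z\in\mathbb Z^{\Mcal}$ determines a distribution on allocations,
\begin{equation}\label{eq:ftrl}
p_S=\arg\max_{p\in\Delta}\Big[\eta\langle p,z\rangle+\sum_M\log p(M)\Big],\qquad\eta=\frac1{\Lambda\theta},
\end{equation}
where $\Delta$ is the set of distributions on $\Mcal$ with all entries at least $1/(NT)$. Let $p_{it}$ be the distribution that $i$ holds in slot $t$. Link $i$ publicly samples two independent allocations $M_{it},M'_{it}$ from $p_{it}$ and plans the channel $M_{it}(i)$. Here $\Ccal_t$ is the sure event, and $\mu_i(t)=\sum_Mp_{it}(M)r_{iM}(t)$.

\paragraph{Gains.} Let $w_i(t)=1$ if $t$ is a play slot of this copy in which $i$ does not jam and has a success, and $w_i(t)=0$ otherwise. Define
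\begin{equation}\label{eq:gain}
\begin{gathered}
Y_{iM}(t)=w_i(t)\big(\one\{M_{it}=M\}-\one\{M'_{it}=M\}\big),\\
g_{i0}(t)=w_i(t),\qquad g_{i,(M,s)}(t)=w_i(t)+sY_{iM}(t).
\end{gathered}
\end{equation}
These gains estimate the rewards of tilted distributions. For a distribution $p$ on $\Mcal$, put $p^0=p$ and $p^{(M,s)}=p+s\,p(M)(\delta_M-p)$, which is again a distribution. Let $\tilde r_{iM}(t)=\EE_t[w_i(t)\mid M_{it}=M]$. Then
\begin{equation}\label{eq:mean}
\EE_tY_{iM}(t)=p_{it}(M)\big(\tilde r_{iM}(t)-\EE_tw_i(t)\big),\qquad
\EE_tg_{i\omega}(t)=\sum_Mp^\omega_{it}(M)\tilde r_{iM}(t).
\end{equation}
By Lemma \ref{lem:lease}(i) and the transmission rule,
\begin{equation}\label{eq:tilde}
\tfrac12\big(1-\tfrac1h\big)\big(\phi_i(t)-\psi(t)\big)_+r_{iM}(t)\le\tilde r_{iM}(t)\le\tfrac12\phi_i(t)r_{iM}(t).
\end{equation}

\paragraph{Bonuses.} A link with $\phi_i(t)<1$ underestimates its rewards. We correct this with the signalling slots. Let $o_{iM}(t)=2nch$ if $\phi_i(t)<1$, slot $t$ is a signalling slot of this copy whose tag begins with $(i,M(i))$, and $i$ has a success. Let $o_{iM}(t)=0$ otherwise. Since the tag bit $v$ is uniform, the transmission is blocked with probability at most $1/2$. Therefore
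\begin{equation}\label{eq:bonus}
\tfrac12r_{iM}(t)\one\{\phi_i(t)<1\}\le\EE_to_{iM}(t)\le r_{iM}(t)\one\{\phi_i(t)<1\}.
\end{equation}
The sums of the bonuses are included in the totals. Link $i$ raises a private alarm at the end of a cycle if the sum of $\langle p_S,o_i(t)\rangle$ over its slots in the current session $S$ is at least $H$.

\paragraph{Learner.} After session $S$, the state $z$ becomes $z+x_S$, where
$$
x_S(M)=\Big\lfloor\frac1{p_S(M)}\sum_{(i,t)\in S}Y_{iM}(t)\Big\rfloor+\sum_{(i,t)\in S}o_{iM}(t).
$$

The learning copy uses nothing from the slots it does not own. Its evolution, including the gains, is therefore independent of the level. Put
$$
\Gamma_0=\sum_{t,i}w_i(t),\qquad D_k=\EE[V(B_k)-\Gamma_0],\qquad F_k=\frac{D_k}{\Lambda}+\Lambda B_k+\frac{\Lambda T}{B_k}.
$$
The constant pattern $(0,\dots,0)$ gives $V(x)\ge\Gamma_0$, and $g_{i\omega}\le2w_i$ gives $V(x)\le2\Gamma_0$. Hence $0\le D_k\le nT$.

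\begin{proposition}\label{prop:learn}
$\OPT-2\,\EE\Gamma_0+\Ecal\le KF_L$.
\end{proposition}

\bp
We use the usual log-barrier estimate, proved in Appendix \ref{app:online} for completeness.

\begin{lemma}\label{lem:barrier}
Let $p_s$ be given by (\ref{eq:ftrl}) with $z=x_1+\dots+x_{s-1}$, and suppose that $\eta p_s(M)|x_s(M)|\le1/2$ for all $s$ and $M$. Then for all $u\in\Delta$,
$$
\sum_s\langle u-p_s,x_s\rangle\le\frac{N\log T}{\eta}+\eta\sum_{s,M}p_s(M)^2x_s(M)^2 .
$$
\end{lemma}

We first bound the number of epochs. By (\ref{eq:bonus}),
\begin{equation}\label{eq:bonuscost}
\EE\sum_{t,i}\langle p_{it},o_i(t)\rangle\le\Ecal .
\end{equation}
A private alarm ends the stay of a link in its session, so $H\,\EE\kappa_0\le\Ecal$. For this copy $\Gamma=\Gamma_0$. Lemmas \ref{lem:count} and \ref{lem:lease}(iii) give $B_L\EE\kappa\lesssim D_L+B_L+T/h+h\,\EE\kappa$. Since $h=B_L/\Lambda$, the last term can be absorbed on the left. It follows that
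\begin{equation}\label{eq:kappa}
h\,\EE\kappa\lesssim F_L,\qquad\Ecal\lesssim F_L .
\end{equation}

Now work on the good event. Lemma \ref{lem:detect}, applied to the constant patterns with entries $(M,\pm1)$, gives $|\sum_{(i,t)\in S}Y_{iM}(t)|\le\theta$. The sum of $\langle p_S,o_i(t)\rangle$ over the slots of $i$ in $S$ is below $H$ before its last cycle. That cycle adds at most $2nch\cdot3a/h\le H$. Hence $p_S(M)|x_S(M)|\le\theta+1+2nH\le3\theta$. By (\ref{eq:seq}), Lemma \ref{lem:barrier} applies to each of the at most $2^n$ labels, and
\begin{equation}\label{eq:lb}
\sum_S\langle u-p_S,x_S\rangle\le2^nN\Lambda\theta\log T+9Nn^2\kappa\theta/\Lambda\lesssim\Lambda B_L+h\kappa .
\end{equation}

Let $u$ be the mixture of an optimal allocation, with weight $1-1/T$, and the uniform distribution, with weight $1/T$. Using (\ref{eq:tilde}) when $\phi_i(t)=1$ and (\ref{eq:bonus}) otherwise, we get from (\ref{eq:mean}) that
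$$
\EE_t\Big[\frac{Y_{iM}(t)}{p_{it}(M)}+o_{iM}(t)\Big]\ge\tfrac12r_{iM}(t)-d_i(t)-\EE_tw_i(t).
$$
The sessions partition $[n]\times[T]$, and rounding loses at most $1$ per session. Thus
$$
\EE\sum_S\langle u,x_S\rangle\ge\tfrac12(\OPT-n)-\Ecal-\EE\Gamma_0-n^2\EE\kappa .
$$
On the other hand $\sum_MY_{iM}(t)=0$, so $\EE\sum_S\langle p_S,x_S\rangle\le\Ecal$ by (\ref{eq:bonuscost}). The claim follows from (\ref{eq:lb}) and (\ref{eq:kappa}).
\ep

Only the term $D_L/\Lambda$ in $F_L$ can be much larger than $\sqrt T$. It is large when a sequence of tilts with few changes does much better than the untilted play. The betting copy turns this into throughput.

\subsection{The betting copy}\label{sec:bet}

We now condition on the level being $k$. The symbols $h,H,\theta,\kappa,\gamma_i,\Gamma$ and $\mu_i$ refer to the betting copy, for which $B=B_k$. The quantities $\phi_i$ and $\psi$ of the learning copy are written $\phi^\circ_i$ and $\psi^\circ$.

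\paragraph{Plans.} A link $i$ in session $S$ publicly samples a pattern $\beta$ from $q_S$. Let $U^\circ$ be a further public uniform variable. The link plans silence if $\beta_i=\bot$ or $U^\circ>\phi_i^\circ(t)$. Otherwise it publicly samples $M$ from $p_{it}^{\beta_i}$ and plans $M(i)$.

We take $\Ccal_t=\{U^\circ>\psi^\circ(t)\}$. To see that this is admissible, consider two adjacent links with the same betting version that both plan to transmit. They sample the same pattern, so they use the same tilt. On $\Ccal_t$ they also hold the same learning version, by Lemma \ref{lem:lease}(i). They therefore sample the same allocation and plan different channels.

With the convention $p^\bot=0$, we have
$$
\mu_i(t)=\big(\phi_i^\circ(t)-\psi^\circ(t)\big)_+\sum_{\beta,M}q_S(\beta)\,p_{it}^{\beta_i}(M)\,r_{iM}(t).
$$
The session of $i$ in slot $t$ is determined before that slot, so (\ref{eq:mean}) and (\ref{eq:tilde}) give
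\begin{equation}\label{eq:real}
\tfrac12\mu_i(t)\ge\EE_t\gamma_i(t)-\psi^\circ(t).
\end{equation}

\paragraph{Learner.} This copy raises no private alarms. Let $\eta=2^{n+4}(\log T)/B_{k+1}$ and $Z=\lceil4(\log T)/\eta\rceil$. The state $z\in\{-Z,\dots,0\}^{\Bcal}$ determines $q_S(\beta)\propto e^{\eta z(\beta)}$. With $x(\beta)=\sum_{(i,t)\in S}g_{i\beta_i}(t)$, the next state is
\begin{equation}\label{eq:share}
z'(\beta)=\max\Big(-Z,\ z(\beta)+x(\beta)-\max_{\beta'}\big(z(\beta')+x(\beta')\big)\Big).
\end{equation}

\begin{proposition}\label{prop:bet}
Given that level $k$ is drawn, the expected throughput in the slots not owned by the learning copy is at least $\EE\Gamma_0-\Ecal+D_{k+1}-KF_k$. Given that no level is drawn, it is at least $\EE\Gamma_0-\Ecal$.
\end{proposition}

\bp
Lemma \ref{lem:detect} bounds $\rho_\beta(S)$ from above only. The following tracking bound, proved in Appendix \ref{app:online}, needs no comparable bound from below.

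\begin{lemma}\label{lem:track}
Let $S_1,\dots,S_m$ be the successive sessions with a given label, and suppose that $\rho_\beta(S_s)\le\theta$ for all $s$ and $\beta$. For disjoint intervals $I_1,\dots,I_J$ of $[m]$ and patterns $\beta^1,\dots,\beta^J$,
$$
\sum_{l=1}^J\sum_{s\in I_l}\rho_{\beta^l}(S_s)\le\frac{6(J+P)\log T}{\eta}+3P\eta\theta^2m .
$$
\end{lemma}

Work on the good event. Take a sequence of patterns that attains $V(B_{k+1})$, and let $J$ be its number of constant pieces. Its total gain is $V(B_{k+1})+(J-1)B_{k+1}$. Fix a label and a piece. By (\ref{eq:seq}), the sessions with this label that lie entirely within the piece are consecutive, and at most two others meet the piece. We apply Lemma \ref{lem:track} to the former and Lemma \ref{lem:detect} to the latter. Summing over labels,
$$
V(B_{k+1})+(J-1)B_{k+1}-\Gamma\le2^nJ\Big(\frac{6\log T}{\eta}+2\theta\Big)+2^n\,\frac{6P\log T}{\eta}+3P\eta\theta^2n^2\kappa .
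$$
The first term on the right is at most $JB_{k+1}$, by the choice of $\eta$ and because $\theta\lesssim B_{k+1}/\Lambda$. Also $\eta\theta^2\lesssim h$. Hence
\begin{equation}\label{eq:track}
V(B_{k+1})-\Gamma\lesssim\Lambda B_k+h\kappa .
\end{equation}
Since $V(B_{k+1})\ge\Gamma_0$, Lemma \ref{lem:count} gives
$$
\tfrac12H\kappa\le\big(V(B_k)-\Gamma_0\big)+\big(V(B_{k+1})-\Gamma\big)+H .
$$
We insert (\ref{eq:track}), absorb the term $h\kappa$ on the left, and take expectations. This yields $h\,\EE\kappa\lesssim D_k/\Lambda+B_k\le F_k$. Then (\ref{eq:track}) gives $\EE\Gamma_0+D_{k+1}-\EE\Gamma\lesssim F_k$.

By Lemma \ref{lem:lease}(ii) and (\ref{eq:real}), the expected throughput of this copy is at least $\EE\Gamma-\Ecal-\Ecal'$, where $\Ecal'$ is the expected sum of its own terms $d_i(t)$. Lemma \ref{lem:lease}(iii) gives $\Ecal'\lesssim T/h+h\,\EE\kappa\lesssim F_k$. This proves the first claim.

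If no level is drawn, all links use the pattern $(0,\dots,0)$, and there is no collision on $\Ccal_t$. Then (\ref{eq:real}) holds with $\gamma_i=w_i$, which proves the second claim.
\ep

\subsection{Proof of Theorem \ref{th:main}}

The probabilities $\lambda_0,\dots,\lambda_{L-1}$ sum to at most $1$, because $K/\Lambda\le1/2$. Put $\lambda_L=1$. The throughput in the slots of the learning copy is at least $\Gamma_0$. By Propositions \ref{prop:learn} and \ref{prop:bet},
\begin{align*}
R^{\textsc{LeaseBand}}(T)&\le\OPT-2\,\EE\Gamma_0+\Ecal-\sum_{k=0}^{L-1}\lambda_k(D_{k+1}-KF_k)\\
&\le K\sum_{k=0}^L\lambda_kF_k-\sum_{k=1}^{L}\lambda_{k-1}D_k .
\end{align*}
Since $K\lambda_k/\Lambda=\lambda_{k-1}$, the terms in $D_1,\dots,D_L$ cancel. What remains is
$$
R^{\textsc{LeaseBand}}(T)\le\frac{K\lambda_0D_0}{\Lambda}+K\Lambda\sum_{k=0}^L\lambda_k\Big(B_k+\frac T{B_k}\Big).
$$
We have $D_0/\Lambda\le n\Lambda T/B_0$ and $\lambda_kB_k\le\sqrt T$. Moreover $\lambda_kT/B_k=K^{L-k}T/B_L\le K^L\Lambda\sqrt T$. Therefore
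$$
R^{\textsc{LeaseBand}}(T)\le(n+2L+2)K^{L+1}\Lambda^2\sqrt T .
$$
Finally $L+2\le\frac12\sqrt{\log T/\log Q}$, so $Q^{2(L+2)}\le\Lambda$. The regret is thus at most $\Lambda^{C_1+3}\sqrt T$, which is the stated bound.
\ep

\subsection{Implementation}

A short seed can replace the shared string, by Newman's sampling argument \cite{New}. Given the string, the regret on a binary reward array lies in $[-nT,nT]$. Draw $2n^3cT^2$ independent strings. By Hoeffding's inequality, their average regret on a fixed array exceeds its expectation by more than $\sqrt T$ with probability at most $e^{-ncT}$. There are only $2^{ncT}$ arrays, so one list of strings works for all of them. The links then need to share only a uniform index into this list, that is, $O(\log(ncT))$ bits.

The policy stores vectors indexed by allocations and by patterns, and its computations are exponential in $n^2$. We have not tried to reduce this cost. On general graphs even the static allocation problem is NP-hard \cite{LPT}.

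\section{Conclusion}

We have shown that links which observe only their own throughput, and which share only a random seed, attain the centralized regret exponent $1/2$ on every conflict graph and for arbitrary link-dependent rewards. The result has three limitations, each of which is an open question. The factor $T^{o(1)}$ is not polylogarithmic, and it grows exponentially with $n$. The guarantee concerns the expected regret: the bets compensate for one another across the random choice of level, so the proof gives no high-probability bound. Lastly, we do not know whether the seed can be removed, as it can when all links interfere and see the same rewards \cite{Gan}.

\begin{thebibliography}{99}\small
\bibitem{ALK} P. Alatur, K. Y. Levy, and A. Krause. Multi-player bandits: the adversarial case. \emph{JMLR}, 21, 2020.
\bibitem{ABL} J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. \emph{Math. Oper. Res.}, 39, 2014.
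\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem{BL} I. Bistritz and A. Leshem. Distributed multi-player bandits: a Game of Thrones approach. In \emph{NeurIPS}, 2018.
\bibitem{BB} A. Blum and C. Burch. On-line learning and the metrical task system problem. \emph{Machine Learning}, 39, 2000.
\bibitem{BKMP} E. Boursier, E. Kaufmann, A. Mehrabian, and V. Perchet. A practical algorithm for multiplayer bandits when arm means vary among players. In \emph{AISTATS}, 2020.
\bibitem{BP} E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. In \emph{NeurIPS}, 2019.
\bibitem{BLPS} S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. In \emph{COLT}, 2020.
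\bibitem{CTPL} R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge. Combinatorial bandits revisited. In \emph{NeurIPS}, 2015.
\bibitem{FLLST} D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and \'E. Tardos. Learning in games: robustness of fast convergence. In \emph{NeurIPS}, 2016.
\bibitem{Gan} C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
\bibitem{GC} C. Gray and D. Cheriton. Leases: an efficient fault-tolerant mechanism for distributed file cache consistency. In \emph{SOSP}, 1989.
\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem{HCT} W. Huang, R. Combes, and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. arXiv:2103.13059, 2021.
\bibitem{Lam} L. Lamport. Time, clocks, and the ordering of events in a distributed system. \emph{Commun. ACM}, 21, 1978.
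\bibitem{LPT} M. Lelarge, A. Proutiere, and M. S. Talebi. Spectrum bandit optimization. arXiv preprint, 2013. Preliminary version in \emph{ITW}, 2013.
\bibitem{LM} G. Lugosi and A. Mehrabian. Multiplayer bandits without observing collision information. arXiv:1808.08416, 2018.
\bibitem{Mat} F. Mattern. Virtual time and global states of distributed systems. In \emph{Parallel and Distributed Algorithms}, 1989.
\bibitem{New} I. Newman. Private vs. common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39, 1991.
\bibitem{SS} C. Shi and C. Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. arXiv:2011.01090, 2020.
\bibitem{SXSY} C. Shi, W. Xiong, C. Shen, and J. Yang. Decentralized multi-player multi-armed bandits with no collision information. arXiv:2003.00162, 2020.
\bibitem{TKT} K. Takeuchi, M. Kumon, and A. Takemura. A new formulation of asset trading games in continuous time with essential forcing of variation exponent. \emph{Bernoulli}, 15, 2009.
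\bibitem{Vov} V. Vovk. Continuous-time trading and the emergence of volatility. \emph{Electron. Commun. Probab.}, 13, 2008.
\bibitem{WL} C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:detect}}\label{app:detect}

Fix a session $S$ and a pattern $\beta$, and write $\rho=\rho_\beta$. On the good event, $|\rho|\le2a\le H$ on any part of a single cycle. The proof has three steps.

\paragraph{Step 1: the causal order.} A cycle in $S$ is \emph{inner} if it is not the last cycle of its link in $S$. At the end of an inner cycle no alarm is raised and the version does not change.

For inner cycles $f,e$ of $S$, write $f\to e$ in two cases: $f$ immediately precedes $e$ on the same link, or $f$ is the last cycle that an adjacent link finished before the date of $e$. In both cases $f$ ends before $e$ ends. Let $<$ be the transitive closure of $\to$, and put $\dn e=\{f:f\le e\}$. By induction, the ledger at the end of $e$ describes exactly $\dn e$. The order has two properties.
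\begin{itemize}
\item[(a)] If $f<e$ are on the same link, then $\rho(\dn e\setminus\dn f)<H$. Indeed, no alarm is raised at the end of $e$.
\item[(b)] If $f$ and $e$ are on the same link or on adjacent links, and $f$ ends before $e$ starts, then $f<e$.
\end{itemize}
To check (b) for adjacent links, consider the version that the link of $f$ holds at the date of $e$. It is $\succeq S$ because versions never decrease. It is $\preceq S$ because $e$ is inner. So it equals $S$, and the last cycle that this link finished before that date is $f$ or a later inner cycle of $S$.

A set $X$ of inner cycles is \emph{convex} if $e<f<e'$ and $e,e'\in X$ imply $f\in X$. Differences of down-closed sets are convex, and so are intersections of convex sets.

\paragraph{Step 2: convex sets.} Let $\alpha_m=(20n^3)^m-1$. We prove by induction on $m$ that $\rho(X)\le\alpha_mH$ for every convex $X$ whose cycles lie on at most $m$ links. The case $m=0$ is trivial. Let $W$ be the set of links that occur in $X$, with $|W|=m\ge1$.

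Suppose that $W$ is not connected in $G$. A chain of arrows between two elements of $X$ stays in $X$, hence within one component of $W$. The parts of $X$ in the different components are therefore convex, and $\rho(X)\le n\alpha_{m-1}H\le\alpha_mH$.

Now let $W$ be connected. List $X$ in order of ending times, breaking ties arbitrarily. Cut the list greedily into \emph{rounds}, each a shortest segment that contains a cycle of every link of $W$. This gives $l^*\ge1$ complete rounds and possibly one incomplete round. A round without its last element is convex and lies on fewer than $m$ links. So a convex subset of $X$ that meets at most $3n$ rounds satisfies
\begin{equation}\label{eq:slice}
\rho\le3n(\alpha_{m-1}+1)H .
\end{equation}

Let $f$ be in round $l$, and let $e$ be in round $l+2$ or later, on the same or an adjacent link. The link of $e$ has a cycle in round $l+1$, so $e$ starts after $f$ ends. By (b), $f<e$. Following a path in $W$, we conclude that $f<e$ whenever $e$ is at least $2n$ rounds later than $f$.

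Fix a link in $W$, and let $e_l$ be one of its cycles in round $l$, for $l\le l^*$. Put $\Delta_l=\dn e_{l+1}\setminus\dn e_l$. Then $X$ is partitioned into the \emph{slices}
$$
X\cap\dn e_1,\qquad X\cap\Delta_l\quad(1\le l<l^*),\qquad X\setminus\dn e_{l^*}.
$$
Each slice is convex and meets at most $2n+1$ rounds, so it satisfies (\ref{eq:slice}).

Call $l$ \emph{exceptional} if $\Delta_l\not\subseteq X$. We claim that at most $3n^2$ indices are exceptional. Call an inner cycle $f\notin X$ an \emph{entry} if $f\to e$ for some $e\in X$. If $l$ is exceptional, take a chain of arrows from an element of $\Delta_l\setminus X$ to $e_{l+1}$. Its last element outside $X$ is an entry and lies in $\Delta_l$. The sets $\Delta_l$ are disjoint, so it suffices to count entries.

Fix the link $i$ of $e$ and the link $i'$ of $f$, and let $e^0$ be the first cycle of $i$ in $X$. If $i'=i$, convexity forces $f$ to be the predecessor of $e^0$. Let $i'\sim i$. At most one $f$ arises from $e=e^0$. If $e$ is later than $e^0$, let $f^0$ be the cycle of $i'$ that contains the first slot after $e^0$. The date of $e$ is this slot or a later one, so $f$ is the predecessor of $f^0$, or $f^0$, or a later cycle. In the last case (b) gives $e^0<f<e$, which contradicts $f\notin X$. There are thus at most three entries for each pair $(i,i')$, and the claim follows.

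The indices that are not exceptional form at most $3n^2+1$ runs. The slices of one run unite to a set $\dn e_{l'}\setminus\dn e_l$, on which $\rho<H$ by (a). At most $3n^2+2$ slices remain. Hence
$$
\rho(X)\le4n^2H+15n^3(\alpha_{m-1}+1)H\le\alpha_mH .
$$

\paragraph{Step 3: time intervals.} The inner cycles of $S$ that end in $I$ form a convex set. On each link, their union differs from $S\cap([n]\times I)$ by parts of at most two cycles. Therefore $\rho(S\cap([n]\times I))\le\alpha_nH+4na\le\theta$.
\ep

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

We use the order defined in Appendix \ref{app:detect} to construct a sequence of patterns with a large gain and few changes.

\paragraph{Step 1: one witness per epoch.} The largest epoch in the network grows only through an alarm, and by one at a time. Hence at least $\kappa-1-\kappa_0$ epochs contain a ledger alarm. Choose one such alarm in each epoch that has one, and let $\kappa'$ be their number.

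Suppose that a chosen alarm is raised at the end of cycle $e$ in session $S$, by the pattern $\beta$ and the earlier cycle $f$. The merged ledger describes $e$ together with a down-closed set $D\supseteq\dn f$ of inner cycles. So $X=D\setminus\dn f$ is convex and $\rho_\beta(X)\ge H-2a$.

Split each such session into two \emph{zones}, $X$ and $S\setminus X$, and let every other session be a single zone. Assign $\beta$ to $X$. Assign to each remaining zone a pattern whose advantage on that zone is nonnegative. One exists because the advantages average to zero under $q_S$. If each link follows its own entry in the pattern of its current zone, the total gain is at least
$$
\Gamma+\kappa'(H-2a).
$$
The resulting vectors need not be patterns, because adjacent links may be in different zones. We repair this by silencing links.

\paragraph{Step 2: repair.} The cycles of one link in a convex set are consecutive. Each link therefore passes through at most $(n+2)\kappa$ intervals of constant zone. So $[T]$ splits into at most $3n^2\kappa$ intervals on which no link changes zone. Fix such an interval $I$, and an edge $ii'$ whose ends are in different zones during $I$.

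Call a cycle \emph{full} if it is contained in $I$ and does not contain the last slot of $I$. Full cycles are inner. A subinterval of $I$ that contains no full cycle of a link meets at most two cycles of that link.

Suppose first that $i$ and $i'$ are in different sessions. Then the version of one of them, say $i$, does not dominate that of the other. A full cycle of $i$ would have its date in $I$ and would change the version of $i$, so there is none. We silence $i$ throughout $I$.

Suppose next that they are in the same session, with $i$ in $X$ and $i'$ outside $X$. Let $I_1$ be the initial segment of $I$ up to the end of the first full cycle of $i$, or all of $I$ if there is none. Let $I_2$ be the initial segment of $I\setminus I_1$ up to the end of the first full cycle of $i'$ contained in $I\setminus I_1$, or all of $I\setminus I_1$ if there is none. Let $I_3$ be the rest. If $I_3$ contained a full cycle of $i$, property (b) would place a cycle of $i'$ outside $X$ between two elements of $X$, which contradicts convexity. We silence $i$ on $I_1$ and $I_3$, and $i'$ on $I_2$. Each of these intervals meets at most two cycles of the silenced link.

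In both cases we silence at most $6a$ live slots, lose at most $12a$ in gain, and add at most two change times. Do this for all intervals and all edges. Afterwards, two adjacent links that are not silenced are always in the same zone, so every slot carries a pattern. The sequence has at most $3n^4\kappa$ changes, and the repair costs at most $18n^4a\kappa$. Since $a\le B$ and $\kappa'\le\kappa$,
$$
V(B)\ge\Gamma+\kappa'H-23n^4B\kappa\ge\Gamma+(\kappa-1-\kappa_0)H-\tfrac12H\kappa ,
$$
which is the claim.
\ep

\section{Proofs of Lemmas \ref{lem:barrier} and \ref{lem:track}}\label{app:online}

\noindent{\bf Proof of Lemma \ref{lem:barrier}.}
Let $\Phi(z)$ be the maximum in (\ref{eq:ftrl}), and let $p$ be the maximizer. Given $x$ and $p'\in\Delta$, put $\chi_M=p'(M)/p(M)$ and $v_M=\eta p(M)x(M)$. First-order optimality gives $\eta\langle p'-p,z\rangle\le-\sum_M(\chi_M-1)$. Taking for $p'$ the maximizer at $z+x$, we obtain, for $|v_M|\le1/2$,
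\begin{align*}
\Phi(z+x)-\Phi(z)-\eta\langle p,x\rangle&\le\sum_M\big[(\chi_M-1)(v_M-1)+\log\chi_M\big]\\
&\le\sum_M\big[-v_M-\log(1-v_M)\big]\le\sum_Mv_M^2 .
\end{align*}
The second inequality maximizes over each $\chi_M>0$. Now sum over $s$, and use $\Phi(0)=-N\log N$ and $\Phi(z)\ge\eta\langle u,z\rangle-N\log(NT)$.
\ep

\noindent{\bf Proof of Lemma \ref{lem:track}.}
Put $\epsilon=\eta\theta$ and $\alpha=e^{-\eta Z}$. Our parameters satisfy $1/T\le\epsilon\le1$, $\eta\le1$, $T^{-5}\le\alpha\le T^{-4}$ and $\max(P,7n)\le T$.

Consider one session, with distribution $q$ and advantages $\rho_\beta$. Then $\sum_\beta q(\beta)\rho_\beta=0$ and $-2nT\le\rho_\beta\le\theta$. Let
$$
\zeta=\log\sum_\beta q(\beta)e^{\eta\rho_\beta}\ge0,\qquad\tilde q(\beta)=q(\beta)e^{\eta\rho_\beta-\zeta}.
$$
The update (\ref{eq:share}) scales $\tilde q$ so that its largest entry is $1$, raises the entries below $\alpha$ to $\alpha$, and normalizes. The next distribution $q'$ therefore satisfies
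\begin{equation}\label{eq:clip}
\max\Big(\frac{\tilde q(\beta)}{1+P\alpha},\frac\alpha P\Big)\le q'(\beta)\le\max\big(\tilde q(\beta),\alpha\big).
\end{equation}
The lower bound gives $\eta\rho_\beta\le\log q'(\beta)-\log q(\beta)+\zeta+P\alpha$. This telescopes on each interval $I_l$, and $\log(P/\alpha)\le6\log T$. Hence
\begin{equation}\label{eq:tele}
\eta\sum_{l=1}^J\sum_{s\in I_l}\rho_{\beta^l}(S_s)\le6J\log T+\sum_{s=1}^m(\zeta_s+P\alpha).
\end{equation}

For $v\le1$ we have $e^v-1-v\le|v|\min(1,|v|)$, so
$$
\zeta\le\sum_\beta q(\beta)\,\eta|\rho_\beta|\min(1,\eta|\rho_\beta|).
$$
The terms with $\rho_\beta\ge0$ sum to at most $\epsilon^2$. The terms with $q(\beta)<e\alpha$ sum to at most $6nTP\alpha$. For every other $\beta$, put $u_\beta=\min(1,\eta|\rho_\beta|)$, and put $u_\beta=0$ for the patterns already treated. The negative and positive parts of $\rho$ have the same mean under $q$, so $q(\beta)\eta|\rho_\beta|\le\epsilon$. Since $7nT\alpha\le\epsilon^2$, we get
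\begin{equation}\label{eq:zeta}
\zeta+P\alpha\le(P+1)\epsilon^2+\epsilon\sum_\beta u_\beta .
\end{equation}

It remains to use the fact that a weight has to rise before it can fall again. Let $f_\beta=\log\max(q(\beta),\alpha)$, which lies in $[-5\log T,0]$. By the upper bound in (\ref{eq:clip}), its next value satisfies
$$
f'_\beta\le\max\big(\log q(\beta)+\eta\rho_\beta,\ \log\alpha\big)\le f_\beta+\epsilon-u_\beta .
$$
For the second inequality, note that $u_\beta>0$ implies $\eta\rho_\beta\le-u_\beta$ and $\log\alpha\le f_\beta-1$. The sum of $u_\beta$ over the $m$ sessions is thus at most $\epsilon m+5\log T$. By (\ref{eq:zeta}), the right side of (\ref{eq:tele}) is at most $6(J+P)\log T+3P\epsilon^2m$. Dividing by $\eta$ completes the proof.
\ep

\end{document}
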